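# Exact Limits of Detecting Local Differences with Weighted $L_2^2$ Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how well a two-sample test can detect the weighted divergence $\int(f-g)^2w$ of Deng, Ding, Diao and Tarokh. We assume that $f-g$ lies in a known Sobolev ball of order $s$ on $\mathbb R^d$, and that the pooled density $r=(f+g)/2$ is continuous and bounded by a constant. Let $p=2+d/(2s)$. The separation rate $n^{-2/p}$ of the unweighted problem is attainable uniformly in $r$ if and only if $w\in L^p+L^\infty$. For every such weight, we find the exact asymptotic minimax power. It depends on $w$ and $r$ only through $\int w^pr^2$, and it is attained by an explicit statistic that does not use $r$. We also show that the original single-bandwidth statistic, under its regularity conditions and with any fixed kernel and fixed weight, falls short of this power unless $w$ is constant where $wr>0$.

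## I. Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples from densities $f$ and $g$ on $\mathbb R^d$, and consider testing $\mathcal H_0:f=g$. Differences in some parts of the data domain may matter more than others. For this situation, [1] proposed the divergence
$$D(f,g;w)=\int (f(x)-g(x))^2w(x)\,dx,$$
in which the weight $w$ acts as a magnifier. That work gave a kernel statistic and established its consistency and its asymptotic normality under the null. We ask how small a value of $D$ can be detected by any test, and how the answer depends on $w$.

The case $w=1$ is well understood. For differences of smoothness $s$, the smallest detectable divergence has order $n^{-4s/(4s+d)}$. This rate goes back to [2], and [3] showed that Gaussian kernel two-sample tests attain it. Recently, [4] obtained minimax rates for weighted intensity functions of persistence diagrams. The exact minimax power over ellipsoids was found by Ermakov, for white noise [5] and for testing a specified density [6]; see also [7]. Sharp results for diagonal quadratic functionals in regression appear in [8].

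However, these exact analyses use one basis that diagonalizes both the distance and the smoothness constraint. Our problem has three quadratic forms, given by the weight, the smoothness and the unknown noise covariance, and in general they have no common basis. To our knowledge, neither the exact power for a general weight nor the class of weights that preserves the classical rate was known.

We settle both questions for Sobolev differences and bounded continuous pooled densities. Both answers are governed by the exponent $2+d/(2s)$, which is that of the Lieb–Thirring inequality for sums of squared eigenvalues [9]. The optimal statistic gives each level set of $w$ its own bandwidth. Its design borrows an identity from Rumin's proof of the Lieb–Thirring inequality [10].

Section II constructs the statistic and gives the exact power. Section III characterizes the weights that preserve the rate, and bounds the efficiency of the statistic of [1]. Section IV evaluates these bounds for Gaussian weights. Proofs are in the Appendix.

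## II. Test Statistics

*Notation:* Fix $s,L,M>0$ and put
$$a=\frac d{2s},\qquad p=2+a,\qquad \kappa=\frac{\omega}{(2\pi)^d},$$
where $\omega$ is the volume of the unit ball. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. We let $[\delta]_s^2=\int|\xi|^{2s}|\hat\delta(\xi)|^2d\xi$, with the unitary Fourier transform. Integral operators are identified with their kernels. Besides the operator and Hilbert–Schmidt norms, we use
$$\|A\|_r^2=\iint A(x,x')^2r(x)r(x')\,dx\,dx'.$$
A weight is any measurable $w:\mathbb R^d\to[0,\infty)$, and $J(m)=\int_{\{w>m\}}w^p$. The standard normal distribution function is $\Phi$, and $\Phi(z_\alpha)=1-\alpha$.

Throughout, $\delta=f-g$ and $r=(f+g)/2$. The alternatives are
$$\mathcal A(r,w,\epsilon)=\{\text{densities }(f,g):\ (f+g)/2=r,\ [f-g]_s\le L,\ D(f,g;w)\ge\epsilon\}.$$

### A. Design of the Statistic

For a symmetric kernel $A$, let
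$$H_{ij}=A(X_i,X_j)+A(Y_i,Y_j)-A(X_i,Y_j)-A(Y_i,X_j),$$
and define, with $0/0=0$,
$$\widehat D_n=\binom n2^{-1}\sum_{i<j}H_{ij},\qquad \hat\sigma_n^2=\binom n2^{-2}\sum_{i<j}H_{ij}^2,\qquad T_n=\frac{\widehat D_n}{\hat\sigma_n}.$$
The mean of $\widehat D_n$ is $\langle\delta,A\delta\rangle$. We want this mean to be almost as large as $D(f,g;w)$ for smooth $\delta$, while $\|A\|_r$ is as small as possible.

Fix a scale $\ell>0$. For $t>0$, let $W_t$ be multiplication by the indicator of $\{w>t\}$. Let $P_t$ be the Fourier projection onto $\{\xi:|\ell\xi|^{2s}\le t\}$, and let $Q_t=\mathrm{Id}-P_t$. By Fubini's theorem,
$$\int_0^\infty\|W_t\delta\|^2dt=D(f,g;w),\qquad \int_0^\infty\|Q_t\delta\|^2dt=\ell^{2s}[\delta]_s^2. \tag{1}$$
The second identity is the one used in [10]. It shows that discarding $Q_tW_tQ_t$ from every layer $W_t$ costs at most $\ell^{2s}L^2$ in total. For a level $m>0$ with $J(m)<\infty$, we therefore take $A=A_0+A_1$, where
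$$A_0=\int_0^m(W_tP_t+P_tW_t-P_tW_tP_t)\,dt,\qquad A_1=2\int_m^\infty P_{2t}W_tP_{2t}\,dt. \tag{2}$$
The first integrand equals $W_t-Q_tW_tQ_t$. The term $A_1$ vanishes when $w\le m$.

### B. Exact Minimax Power

*Assumption 1:* $r$ is a continuous density and $r\le M$.

*Assumption 2:* $w\in L^p+L^\infty$. Equivalently, $J(m)<\infty$ for some $m$.

Fix $c_0>0$ and $\alpha\in(0,1)$. Define
$$\epsilon_n=c_0n^{-2/p},\qquad I=\int w^pr^2,\qquad \tau^2=\frac{(a+1)a^a}{4\kappa\,p^{a+1}}\cdot\frac{c_0^{\,p}}{L^{2a}I}, \tag{3}$$
with $\tau=0$ if $I=\infty$.

**Theorem 1:** Let $r$ satisfy Assumption 1, and let $w$ be a weight with $I>0$.

(i) Every sequence of tests $\varphi_n$ with $\limsup_n E_{r,r}\varphi_n\le\alpha$ satisfies
$$\limsup_n\ \inf_{\mathcal A(r,w,\epsilon_n)}E_{f,g}\varphi_n\le\Phi(\tau-z_\alpha).$$

(ii) Suppose that Assumption 2 also holds. Use (2) with $\ell^{2s}=a\epsilon_n/(pL^2)$ and $m=\log n$. Then $T_n\to_d\mathcal N(0,1)$ when $f=g=r$, and for every $z\in\mathbb R$,
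$$\liminf_n\ \inf_{\mathcal A(r,w,\epsilon_n)}P_{f,g}(T_n>z)\ge\Phi(\tau-z).$$

So rejecting when $T_n>z_\alpha$ is asymptotically minimax at every such $r$. The test uses $w,s,L,\epsilon_n$, but not $r$. Part (i) covers tests that know $r$, and tests that choose weights from the data.

*Remark 1:* Lemma 2 below shows that near a point $x$, the operator $A$ acts as the frequency filter $(w(x)-|\ell\xi|^{2s})_+$. This is $w(x)$ times Ermakov's filter at bandwidth $\ell\,w(x)^{-1/(2s)}$. Thus the optimal magnifier raises the resolution along with the weight.

## III. The Role of the Weight Function

### A. Which weights preserve the rate?

Fix $\beta\in(0,1-\alpha)$. Let $\epsilon_n^*(w)$ be the infimum of those $\epsilon$ for which a single test has the following property. For every $r$ satisfying Assumption 1, its size at $f=g=r$ is at most $\alpha$, and its power on $\mathcal A(r,w,\epsilon)$ is at least $1-\beta$. Put
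$$N(w)=\sup_{|E|\le1/M}\Big(\int_Ew^p\Big)^{1/p}.$$

**Theorem 2:** There are $c,C>0$, depending only on $d,s,\alpha,\beta$, such that every weight satisfies
$$\epsilon_n^*(w)\le C\,N(w)\Big\{L^{2a/p}(M/n)^{2/p}+M^{1+1/p}/n\Big\}\quad\text{for all }n\ge2,$$
$$\liminf_n\ n^{2/p}\epsilon_n^*(w)\ge c\,N(w)L^{2a/p}M^{2/p}.$$
In particular, $\epsilon_n^*(w)=O(n^{-4s/(4s+d)})$ if and only if $w\in L^p+L^\infty$.

Remark 3 of [1] suggests relaxing boundedness to square integrability. Since $p>2$, this relaxation of the weight has a cost in the separation rate. The next result gives the worst-case cost.

**Corollary 1:** Let $1\le q<p$. As $n\to\infty$, with all other parameters fixed,
$$\sup_{\|w\|_{L^q}\le1}\epsilon_n^*(w)\asymp\begin{cases}n^{-(1-1/q)\,4s/(2s+d)},& s\le d/2,\\ n^{-1+d/(2sq)},& s>d/2.\end{cases}$$

### B. How far can a single bandwidth go?

The numerator of the statistic in [1, Eq. (4)] is $\widehat D_n$ for the kernel
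$$B(x,x')=\tfrac12K_h(x-x')\{v(x)+v(x')\},\qquad K_h=h^{-d}K(\cdot/h).$$
We write $v$ for its weight, so that it may differ from the weight $w$ defining the alternatives. The statistic is $S_n=(n-1)h^{d/2}\widehat D_n/\tilde\sigma_n$, where
$$\tilde\sigma_n^2=\frac{2\|K\|^2}{n(n-1)}\sum_{i\ne j}\ \sum_{x\in\{X_i,Y_i\}}\ \sum_{x'\in\{X_j,Y_j\}}K_h(x-x')v(x')^2 .$$
The following conditions are weaker than those of [1].

*Assumption 3:* $K$ is a fixed even, bounded, integrable function with $\int K=1$. The weight $v$ is fixed, bounded and continuous, with $\|vr\|>0$. The bandwidth satisfies $h\to0$ and $n^2h^d\to\infty$.

**Theorem 3:** Under Assumptions 1–3, if $I>0$, then
$$\limsup_n\ \inf_{\mathcal A(r,w,\epsilon_n)}P_{f,g}(S_n>z_\alpha)\le\Phi(e_k\tau-z_\alpha)$$
in each of the following cases.

(i) For $v=w$, the bound holds with $k=1$, where
$$e_1^2=\frac{\int w^pr^2}{\bar w^{\,a}\int w^2r^2},\qquad \bar w=\sup_{\{r>0\}}w .$$

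(ii) For every $v$, the bound holds with $k=2$, where
$$e_2^2=\sup_{t>0}\ \frac1I\int_{\{w>0\}}\varrho\Big(\frac a2\log\frac{w(x)}t\Big)w(x)^pr(x)^2dx,\qquad \varrho(y)=(1+|y|)e^{-|y|}.$$
Moreover, $e_2<1$ unless $w$ is almost everywhere constant on $\{wr>0\}$.

Since $c_0^p=n^2\epsilon_n^p$, the quantity $\tau$ is proportional to $n$ at a given separation. So $S_n$ asymptotically needs at least $1/e_k$ times as many observations as $T_n$ to guarantee the same power.

## IV. Examples

Let $r$ be the standard normal density, and take the Gaussian weight $w(x)=\exp(-\lambda|x-x_0|^2)$ used in [1].

In the first example, the analyst uses $v=w$. Evaluating the Gaussian integrals gives
$$\frac1{e_1}=\Big(\frac{p\lambda+1}{2\lambda+1}\Big)^{d/4}\exp\Big\{\frac{a\lambda|x_0|^2}{2(2\lambda+1)(p\lambda+1)}\Big\}.$$
As $\lambda\to\infty$, this tends to $(1+d/(4s))^{d/4}$. For $s=1$, the limit is $9$ when $d=8$ and $64$ when $d=12$. For fixed $\lambda$, the loss is unbounded as $x_0$ moves into the tail, even when $d=1$.

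In the second example, $x_0=0$ and $v$ is arbitrary. Under the density $w^pr^2/I$, the variable $-\frac a2\log w$ is $a\lambda/\{2(p\lambda+1)\}$ times a Gamma$(d/2)$ variable. For fixed $s$ and $\lambda$, its density is uniformly $O(d^{-1/2})$ as $d\to\infty$. Since $\int\varrho=4$, we get $e_2=O(d^{-1/4})$. Hence no fixed reweighting keeps the asymptotic loss bounded as the dimension grows.

## V. Appendix

The letter $C$ denotes constants that may change from line to line. In Lemma 2 they depend only on $d$ and $s$.

For any symmetric kernel with $\|A\|_r<\infty$, write Hoeffding's decomposition as
$$\widehat D_n=\theta+U_1+U_2,\qquad \theta=\langle\delta,A\delta\rangle .$$
Here $U_1=\frac2n\sum_i\{A\delta(X_i)-A\delta(Y_i)-\theta\}$, and $U_2$ is degenerate. Since $f+g=2r$, we have $EH_{12}^2\le16\|A\|_r^2$. Therefore
$$EU_1^2\le\frac{8M}n\|A\delta\|^2,\qquad EU_2^2\le E\hat\sigma_n^2\le\frac{64}{n^2}\|A\|_r^2. \tag{4}$$

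The first lemma controls the mean and the linear term.

**Lemma 1:** For $A$ in (2) and $[\delta]_s\le L$,
$$\theta\ge D(f,g;w)-\ell^{2s}L^2,\qquad \|A\delta\|^2\le(2m+\|A_1\|_{HS})(\theta+2\ell^{2s}L^2).$$

*Proof:* A layer $t\le m$ contributes at least $\|W_t\delta\|^2-\|Q_t\delta\|^2$ to $\theta$. A layer $t>m$ contributes
$$2\|W_tP_{2t}\delta\|^2\ge\|W_t\delta\|^2-2\|Q_{2t}\delta\|^2.$$
Since $\int_m^\infty2\|Q_{2t}\delta\|^2dt=\int_{2m}^\infty\|Q_t\delta\|^2dt$, the first claim follows from (1).

Next write $A=(w\wedge m)-R+A_1$, where $R=\int_0^mQ_tW_tQ_t\,dt$. The operators $w\wedge m$, $R$ and $A_1$ are positive semidefinite, with norms at most $m$, $m$ and $\|A_1\|_{HS}$. Their quadratic forms at $\delta$ sum to $\theta+2\langle\delta,R\delta\rangle\le\theta+2\ell^{2s}L^2$. Every positive semidefinite $F$ satisfies $\|F\delta\|^2\le\|F\|_{op}\langle\delta,F\delta\rangle$. The triangle and Cauchy–Schwarz inequalities give the second claim. ∎

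For a function $b(x,y)$, write $b_\ell(x,x')=\ell^{-d}b(x,(x-x')/\ell)$.

**Lemma 2:** Under Assumption 1, if $J(m)<\infty$, then
$$\|A_0\|_r^2\le CM\ell^{-d}m^p,\qquad\|A_1\|_{HS}^2\le C\ell^{-d}J(m).$$
If $w$ satisfies Assumption 2, $\ell\to0$ and $m\to\infty$, then $\ell^{d/2}\|A-b_\ell\|_r\to0$, where
$$b(x,y)=(2\pi)^{-d}\int e^{i\xi\cdot y}\,(w(x)-|\xi|^{2s})_+\,d\xi .$$

*Proof:* The kernel of $P_t$ is $\ell^{-d}k_t((x-x')/\ell)$, where $k_t$ is real and even and $\|k_t\|^2=\kappa t^a$. Hence $\|\sqrt r\,P_t\|_{HS}^2=\kappa\ell^{-d}t^a$. Each of the three terms in the integrand of $A_0$ has $P_t$ at one end, so its $\|\cdot\|_r$ norm is at most $(M\kappa\ell^{-d}t^a)^{1/2}$. Integration gives the first bound.

Let $j\in\{1,2\}$, let $0<m_0\le m_1\le\infty$, and suppose that $J(m_0)<\infty$. For $m_0\le t\le t'$, we have $0\le P_{jt}W_tP_{jt}\le P_{jt}$ and $P_{jt}P_{jt'}=P_{jt}$. Therefore
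$$\mathrm{Tr}\big(P_{jt}W_tP_{jt}\,P_{jt'}W_{t'}P_{jt'}\big)\le\mathrm{Tr}(P_{jt}W_{t'}P_{jt})=\kappa\ell^{-d}(jt)^a\,|\{w>t'\}| .$$
Integrating over $t\le t'$ gives
$$\Big\|\int_{m_0}^{m_1}P_{jt}W_tP_{jt}\,dt\Big\|_{HS}^2\le C\ell^{-d}\int_{m_0}^{m_1}t^{p-1}|\{w>t\}|\,dt\le C\ell^{-d}J(m_0). \tag{5}$$
This shows that the integral defining $A_1$ converges in Hilbert–Schmidt norm, and it gives the second bound.

The row at $x$ of the kernel of $\int_{m_0}^{m_1}W_tP_t\,dt$ has squared $L^2$ norm at most $\kappa\ell^{-d}w(x)^p1\{w(x)>m_0\}$. So this operator and its adjoint also satisfy the final bound in (5).

Now $b_\ell$ is the kernel of $\int_0^\infty W_tP_t\,dt$, and $\|\cdot\|_r\le M\|\cdot\|_{HS}$. For fixed $m_0\le m$, it follows that
$$\ell^{d/2}\|A-b_\ell\|_r\le\int_0^{m_0}\ell^{d/2}\|P_tW_tQ_t\|_r\,dt+CM J(m_0)^{1/2}.$$
Since $P_tW_tQ_t=(P_tW_t-W_tP_t)Q_t$, we have
$$\ell^d\|P_tW_tQ_t\|_r^2\le M\iint k_t(y)^2r(x)\,\big|1\{w(x)>t\}-1\{w(x-\ell y)>t\}\big|\,dx\,dy .$$
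The right side is at most $M\kappa t^a$. It tends to zero by continuity of translation in $L^1_{\rm loc}$ and dominated convergence. Let $\ell\to0$, and then let $m_0\to\infty$. ∎

We use de Jong's central limit theorem [11] in the following form. Let $V_n=\sum_{i<j}\tilde H_n(Z_i,Z_j)$, where the $Z_i$ are i.i.d. for each $n$, and $\tilde H_n$ is symmetric with $E[\tilde H_n(Z_1,Z_2)\mid Z_1]=0$. If $EV_n^4/(EV_n^2)^2\to3$, then $V_n/(EV_n^2)^{1/2}\to_d\mathcal N(0,1)$.

**Lemma 3:** Let Assumption 1 hold, and let $\ell\to0$ and $n^2\ell^d\to\infty$. Let $b$ be any function with
$$\iint b(x,y)^2r(x)\,dx\,dy<\infty,\qquad V:=\iint b(x,y)^2r(x)^2\,dx\,dy>0.$$
Let $A=A_n$ be any symmetric kernels with $\ell^{d/2}\|A-b_\ell\|_r\to0$, and put $\sigma_n^2=8V/(n^2\ell^d)$. Then, along every sequence of pairs $(f_n,g_n)$ with pooled density $r$,
$$U_2/\sigma_n\to_d\mathcal N(0,1),\qquad\hat\sigma_n/\sigma_n\to_p1.$$

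*Proof:* Given a small $\eta>0$, choose $b'\in C_c(\mathbb R^{2d})$ with $M\iint(b-b')^2r(x)\le\eta^2$. Let $A'$ be the symmetrization of $b'_\ell$. Since $A$ is symmetric,
$$\ell^{d/2}\|A-A'\|_r\le\ell^{d/2}\|A-b'_\ell\|_r\le\eta+o(1).$$
Also $\ell^d\|b'_\ell\|_r^2\to\iint b'^2r(x)^2$. Thus $\ell^{d/2}\|A'\|_r$ is within $3\eta+o(1)$ of $\sqrt V$.

Apply (4) to $A-A'$. It shows that replacing $A$ by $A'$ changes $U_2/\sigma_n$ and $\hat\sigma_n/\sigma_n$ by at most $C\eta+o(1)$ in $L^2$. So it suffices to prove both claims for $A'$, with $\sigma_n^2$ replaced by $8\|A'\|_r^2/n^2$.

We have $|A'(x,x')|\le C\ell^{-d}1\{|x-x'|\le C\ell\}$. Put $Z_i=(X_i,Y_i)$. Both $H_{12}$ and its degenerate part $\tilde H_{12}$ are $O(\ell^{-d})$, and their absolute values have bounded conditional expectations given $Z_1$. The cross terms in $EH_{12}^2$ are bounded. Hence $EH_{12}^2$ and $E\tilde H_{12}^2$ both equal $4\|A'\|_r^2+O(1)\asymp\ell^{-d}$.

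The average of the $H_{ij}^2$ has variance $O(\ell^{-2d}/n+\ell^{-3d}/n^2)=o(\ell^{-2d})$. This proves the second claim.

Expand $E(\sum_{i<j}\tilde H_{ij})^4$ over multigraphs with four edges. Graphs with a vertex of degree one contribute zero. Pairs of disjoint double edges contribute $3+o(1)$ times the squared variance. The remaining graphs are connected, with $j\in\{2,3,4\}$ vertices. Bound the edges outside a spanning tree by $C\ell^{-d}$, and integrate out the tree leaf by leaf. These graphs contribute $O(n^j\ell^{-(5-j)d})=o(n^4\ell^{-2d})$. So de Jong's theorem gives the first claim. ∎

### Proof of Theorem 1(ii)

Polar coordinates give, for $0\le t\le t'$,
$$\int(t-|\xi|^{2s})_+d\xi=\frac{\omega t^{a+1}}{a+1},\qquad \int(t-|\xi|^{2s})_+(t'-|\xi|^{2s})_+d\xi=\frac{\omega t^{a+1}(pt'-at)}{(a+1)p}. \tag{6}$$
By Plancherel's theorem, the function $b$ of Lemma 2 has $\int b(x,y)^2dy=2\kappa w(x)^p/\{(a+1)p\}$. Assumption 2 gives $\int w^pr<\infty$. Also, the number
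$$\zeta=n\epsilon_n(2\pi\ell)^{d/2}/\sqrt8$$
does not depend on $n$, so $n^2\ell^d\to\infty$. Thus Lemma 3 applies with $V=2\kappa I/\{(a+1)p\}$. Substitution in (3) gives
$$\tau^2=\Big(\frac{2\epsilon_n}{p\,\sigma_n}\Big)^2=\zeta^2\,\frac{2(a+1)}{p\,\omega I}. \tag{7}$$

Under the null, $\theta=U_1=0$, so $T_n\to_d\mathcal N(0,1)$.

Now take any sequence of pairs in $\mathcal A(r,w,\epsilon_n)$. Lemma 1 gives $\theta\ge2\epsilon_n/p=\tau\sigma_n$, and hence $2\ell^{2s}L^2\le a\theta$. Since $m=\log n$ and $J(m)\to0$, Lemma 2 gives $2m+\|A_1\|_{HS}=o(\ell^{-d/2})$. By (4) and Lemma 1,
$$EU_1^2=o(\sigma_n\theta)=o(\theta^2).$$
Therefore $\widehat D_n/\sigma_n\ge\tau+U_2/\sigma_n+o_p(1)$, and Lemma 3 completes the proof. ∎

### Construction of unfavorable alternatives

Keep $\ell$ and $\zeta$ as above, and write $\epsilon=\epsilon_n$. Call $u$ a *minorant* if $0\le u\le w$, $u$ is bounded, $u$ vanishes outside a compact subset of $\{r>0\}$, and $I_u=\int u^pr^2>0$. Then $\mathcal A(r,u,\epsilon)\subset\mathcal A(r,w,\epsilon)$. Define
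$$\mu_u(x,\xi)=\frac{a+1}{\omega I_u}\,r(x)^2\,(u(x)-|\xi|^{2s})_+ .$$
Let $\tau_u$ be given by (3) with $I_u$ in place of $I$. By (6) and (7),
$$\iint u\mu_u=1,\qquad\iint|\xi|^{2s}\mu_u=\frac ap,\qquad\zeta\|\mu_u/r\|=\tau_u. \tag{8}$$

Call a finite sum $\mu(x,\xi)=\sum_j\chi_j(x)^2\nu_j(\xi)$ *admissible* for $u$ if:

- the $\chi_j\in C_c^\infty(\{r>0\})$ have disjoint supports;
- the $\nu_j\in C_c^\infty(\mathbb R^d\setminus\{0\})$ are even and nonnegative;
- $\iint u\mu>1$ and $\iint|\xi|^{2s}\mu<a/p$.

The function $\mu_u$ is an $L^2$ limit of admissible functions supported in one compact subset of $\{r>0\}\times\mathbb R^d$. Indeed, for $t<1$ the function $t^{-d-s}\mu_u(x,\xi/t)$ satisfies both strict inequalities, and it tends to $\mu_u$ as $t\uparrow1$. Average it in $x$ over the cubes of a fine grid, and then approximate each factor by a smooth one.

Given an admissible $\mu$, let $G_j$ be independent centered stationary Gaussian fields with covariances $\gamma_j(y)=\int e^{i\xi\cdot y}\nu_j(\xi)d\xi$. Fix $\chi_0\in C_c^\infty(\{r>0\})$ with $\int\chi_0=1$, and put
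$$G(x)=\sqrt\epsilon\sum_j\chi_j(x)G_j(x/\ell),\qquad\delta=G-\chi_0\int G .$$
The covariance of $G$ is $\Sigma(x,x')=\epsilon\sum_j\chi_j(x)\chi_j(x')\gamma_j((x-x')/\ell)$. The $\gamma_j$ are Schwartz functions, so
$$\|\Sigma\|_{op}=O(\epsilon\ell^d)=o(1/n). \tag{9}$$

**Lemma 4:** Let $\Omega_n$ be the event that $|\int G|\le n^{-2}$ and $(r+\delta/2,\,r-\delta/2)\in\mathcal A(r,u,\epsilon)$. Then $P(\Omega_n)\to1$. Let $\Lambda_n$ be the likelihood ratio, relative to $f=g=r$, of the mixture of these pairs conditioned on $\Omega_n$. Then
$$\limsup_nE_{r,r}\Lambda_n^2\le\exp(\zeta^2\|\mu/r\|^2).$$

*Proof:* The variable $\int uG^2/\epsilon$ has mean $\iint u\mu>1$ and variance $O(\ell^d)$. For each $t>0$,
$$E[G]_t^2=\epsilon\sum_j\iint|\xi/\ell+\xi'|^{2t}\,|\hat\chi_j(\xi')|^2\nu_j(\xi)\,d\xi'd\xi=\epsilon\ell^{-2t}\Big(\iint|\xi|^{2t}\mu+o(1)\Big).$$
Since $\epsilon\ell^{-2s}=pL^2/a$, the mean of $[G]_s^2$ has a limit below $L^2$. Its variance is
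$$2\,\mathrm{Tr}\{((-\Delta)^s\Sigma)^2\}\le2\|\Sigma\|_{op}\,E[G]_{2s}^2=O(\ell^d).$$

The variance of $\int G$ is $(2\pi)^d\epsilon\sum_j\int|\hat\chi_j(\xi/\ell)|^2\nu_j(\xi)d\xi$. It is smaller than every power of $1/n$, because each $\nu_j$ vanishes near zero.

By Sobolev embedding, the supremum of $|G_j|$ over a unit cube has all moments. Covering by $O(\ell^{-d})$ unit cubes gives $\sup|G|=O_p(\sqrt\epsilon\,\ell^{-d/k})$ for every $k$. Thus $\sup|G|=o_p(1)$. Since $r$ is bounded below on the supports involved, $r\pm\delta/2$ are densities with probability tending to one. The correction $\delta-G$ is negligible in both quadratic constraints, so $P(\Omega_n)\to1$.

The likelihood ratios of two such pairs, with differences $\delta$ and $\delta'$, have inner product
$$\Big(1+\frac14\int\frac{\delta\delta'}r\Big)^{2n}\le\exp\Big(\frac n2\int\frac{\delta\delta'}r\Big). \tag{10}$$
When both draws lie in $\Omega_n$, replacing $\delta,\delta'$ by $G,G'$ changes the exponent by $O(1/n)$. Let $\Gamma=r^{-1/2}\Sigma r^{-1/2}$. By (9), $n\|\Gamma\|_{op}\to0$. Gaussian integration now gives
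$$E_{r,r}\Lambda_n^2\le(1+o(1))\det\Big(\mathrm{Id}-\frac{n^2}4\Gamma^2\Big)^{-1/2}=(1+o(1))\exp\Big\{(1+o(1))\frac{n^2}8\|\Gamma\|_{HS}^2\Big\}.$$
Finally, the disjoint supports and Plancherel's theorem give
$$\|\Gamma\|_{HS}^2\sim\epsilon^2\ell^d\sum_j\|\gamma_j\|^2\int\frac{\chi_j^4}{r^2}=\epsilon^2(2\pi\ell)^d\|\mu/r\|^2 .\qquad\blacksquare$$

### Proof of Theorem 1(i)

We identify the likelihood ratio by matching second moments, a device familiar from [12].

Fix a minorant $u$ and an admissible $\mu$. Let $T_n$ be the statistic of part (ii) for the weight $u$. Let $Z$ be standard normal, and put
$$\psi(z)=e^{\tau_uz-\tau_u^2/2},\qquad\psi_k=\psi\wedge k.$$
The function $\psi_k$ is bounded, continuous and nondecreasing. So part (ii) gives
$$E_{r,r}\psi_k(T_n)^2\to E\psi_k(Z)^2,$$
$$\liminf_nE_{r,r}\Lambda_n\psi_k(T_n)\ge E\psi_k(Z+\tau_u)=E\psi_k(Z)\psi(Z)\ge E\psi_k(Z)^2.$$
With Lemma 4, this yields
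$$\limsup_nE_{r,r}\{\Lambda_n-\psi_k(T_n)\}^2\le e^{\zeta^2\|\mu/r\|^2}-E\psi_k(Z)^2=:\eta_k^2 .$$

The minimum power of $\varphi_n$ is at most $E_{r,r}\varphi_n\Lambda_n$. With $t=\psi(z_\alpha)$, we have $\varphi_n\psi_k(T_n)\le t\varphi_n+(\psi_k(T_n)-t)_+$. Hence
$$\limsup_nE_{r,r}\varphi_n\Lambda_n\le t\alpha+E(\psi(Z)-t)_++\eta_k=\Phi(\tau_u-z_\alpha)+\eta_k.$$
Let $k\to\infty$, and then let $\mu\to\mu_u$. Since $E\psi(Z)^2=e^{\tau_u^2}$, the error term vanishes by (8).

Finally, take
$$u=w\,1\{|x|\le j,\ r\ge1/j,\ w\le j\} \tag{11}$$
and let $j\to\infty$. Then $I_u\uparrow I$ and $\tau_u\to\tau$, also when $I=\infty$. ∎

### Proof of Theorem 2

*Upper bound.* We may assume $0<N=N(w)<\infty$. Put $m=M^{1/p}N$. Then $|\{w>m\}|\le1/M$, since otherwise a subset of measure $1/M$ would contradict the definition of $N$. Hence $J(m)\le N^p$. Conversely, $N^p\le t^p/M+J(t)$ for every $t$. So $N<\infty$ is equivalent to Assumption 2.

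Choose $\ell$ so that
$$\ell^{2s}L^2=MN^{p/2}\ell^{-d/2}/n.$$
The common value is $\eta=NL^{2a/p}(M/n)^{2/p}$. Put $\eta'=\eta+Mm/n$, and reject when $T_n>\alpha^{-1/2}$.

Under the null, exchanging $X_i$ with $Y_i$ preserves the joint law and changes the sign of every $H_{ij}$ involving $i$. Averaging over all such exchanges gives $ET_n^2\le1$. So the size is at most $\alpha$.

Under an alternative with $D\ge\epsilon\ge\eta$, Lemmas 1 and 2 and (4) give
$$\theta\ge\epsilon-\eta,\qquad\mathrm{Var}\,\widehat D_n\le C\eta'(\theta+\eta'),\qquad E\hat\sigma_n^2\le C\eta^2 .$$
By Chebyshev's and Markov's inequalities, the power is at least $1-\beta$ once $\epsilon/\eta'$ exceeds a constant depending on $d,s,\alpha,\beta$.

*Lower bound.* For every compact $E$ with $|E|<1/M$, some continuous density $r\le M$ equals $M$ on $E$. By inner regularity, $\sup_r\int w^pr^2\ge M^2N^p$, also when $N=\infty$.

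Suppose that $c_0<cNL^{2a/p}M^{2/p}$, with $c$ small. By (3), some $r$ then has $\Phi(\tau-z_\alpha)<1-\beta$. Theorem 1(i) gives $\epsilon_n^*(w)\ge c_0n^{-2/p}$ for all large $n$. ∎

### Proof of Corollary 1

*Upper bound.* For $m>0$, put $w_1=(w-m)_+$, so that $\int w_1\le m^{1-q}$. By Theorem 2, any weight $w'\le Cm$ with $\|w'\|_{L^q}\le C$ satisfies $\epsilon_n^*(w')\le Cm^{1-q/p}n^{-2/p}$.

If $s\le d/2$, use $|\delta|\le2M$ to get $D(f,g;w)\le D(f,g;w\wedge m)+Cm^{1-q}$. The choice $m^q=n^{2/(1+a)}$ gives the stated order.

If $s>d/2$, take $h=n^{-1/(2s)}$ and $m=h^{-d/q}$. Let $\phi$ be an even Schwartz function whose Fourier multiplier lies in $[0,1]$ and equals $1$ on the unit ball. Put $\phi_h=h^{-d}\phi(\cdot/h)$. The Cauchy–Schwarz inequality gives
$$\sup|\delta-\phi_h*\delta|^2\le Ch^{2s-d},\qquad(\phi_h*\delta)^2\le C|\phi_h|*\delta^2.$$
Therefore
$$D(f,g;w)\le D(f,g;w')+Cm^{1-q}h^{2s-d},\qquad w'=w\wedge m+C|\phi_h|*w_1 .$$
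Young's inequality gives $w'\le Cm$ and $\|w'\|_{L^q}\le C$. Both $\epsilon_n^*(w')$ and the remainder are $O(m/n)=O(n^{a/q-1})$.

*Lower bound.* Fix an $r$ that is a positive constant on some cube, and a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi=0$. Place $k$ disjoint cubes of side $h$, with corners $x_j$, inside that cube. Let
$$\delta=\eta\sum_{j\le k}\pm\,\phi((x-x_j)/h),$$
with independent fair signs. Let $w$ equal $(kh^d)^{-1/q}$ on the small cubes and zero elsewhere. Then
$$D=\|\phi\|^2\eta^2(kh^d)^{1-1/q},\qquad[\delta]_s^2\le Ck\eta^2h^{d-2s}.$$
The second bound follows by interpolation between integer orders. By (10), the mixture likelihood ratio has second moment at most $\exp(Cn^2k\eta^4h^{2d})$. Choose the parameters as follows.

- If $s\le d/2$, take $h=n^{-2/(2s+d)}$, $k=\lceil h^{2s-d}\rceil$ and $\eta=c$.
- If $s>d/2$, take $h=n^{-1/(2s)}$, $k=1$ and $\eta^2=cn^{a-1}$.

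For small $c$ and large $n$, the cubes fit, $r\pm\delta/2$ are densities, and $[\delta]_s\le L$. The second moment is then below $1+(1-\alpha-\beta)^2$, so no test of size $\alpha$ has power $1-\beta$ against all these pairs. In both cases $D$ has the stated order. ∎

### Proof of Theorem 3

Since $v$ is bounded and continuous, Lemma 3 applies to $B$, with $h$ in place of $\ell$ and $b(x,y)=v(x)K(y)$. Its normalization is
$$\sigma=\sqrt8\,\|K_h\|\,\|vr\|/n .$$
For pairs with pooled density $r$, the mean of $\tilde\sigma_n^2$ tends to $8\|K\|^2\|vr\|^2$, and its variance is $O(n^{-1}+n^{-2}h^{-d})$. Thus $S_n=(1+o_p(1))\widehat D_n/\sigma$ along every sequence of such pairs.

Fix a minorant $u$ and an admissible $\mu$, and draw $G$ as above. The restriction of $B$ to functions supported in a fixed compact set has Hilbert–Schmidt norm $O(\|K_h\|)=O(n\sigma)$. So (9) gives
$$\mathrm{Var}\langle G,BG\rangle=o(\sigma^2),\qquad E\|BG\|^2=o(n\sigma^2). \tag{12}$$
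Moreover,
$$E\langle G,BG\rangle=\epsilon\sum_j\iint v(x)\chi_j(x)\chi_j(x-y)K_h(y)\gamma_j(y/\ell)\,dy\,dx .$$
By Cauchy–Schwarz in $y$, replacing $\chi_j(x-y)$ by $\chi_j(x)$ costs $O(\epsilon\|K_h\|\ell^{1+d/2})=o(\sigma)$. Applying Cauchy–Schwarz in $y$ and Plancherel's theorem to what remains, we obtain
$$\frac{E\langle G,BG\rangle}\sigma\le\zeta\,\mathcal R(\mu)+o(1),\qquad \mathcal R(\mu)=\frac{\big\|\int v(x)\mu(x,\cdot)\,dx\big\|}{\|vr\|}.$$

On $\Omega_n$, the correction $\delta-G$ has norm $O(n^{-2})$. It is negligible because $\|B\|_{op}=O(1)$ and $n\sigma\to\infty$. By Lemma 4 and (12), we can therefore select deterministic pairs in $\mathcal A(r,w,\epsilon_n)$ with
$$\theta/\sigma\le\zeta\mathcal R(\mu)+o(1),\qquad\|B\delta\|^2=o(n\sigma^2).$$
For these pairs, $U_1=o_p(\sigma)$ by (4). Applying Lemma 3 and letting $\mu\to\mu_u$ gives
$$\limsup_n\ \inf_{\mathcal A(r,w,\epsilon_n)}P_{f,g}(S_n>z_\alpha)\le\Phi(\zeta\mathcal R(\mu_u)-z_\alpha).$$
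It remains to choose $u$.

(i) For $0<t<\bar w$, take $u=t1_E$, where $E$ is a closed ball in $\{r>0,\ w>t\}$. By (6), $\|\int\mu_u\,dx\|^2=2(a+1)/(p\omega t^p)$. Since $v=w\le\bar w$ on $E$, (7) gives
$$\zeta^2\mathcal R(\mu_u)^2\le\frac{\tau^2I\bar w^2}{t^p\|wr\|^2}.$$
Let $t\uparrow\bar w$.

(ii) For $0<t\le t'$, put $y=t/t'$. The second integral in (6) equals
$$\frac{2\omega(tt')^{p/2}}{(a+1)p}\;y^{a/2}\Big\{1+\frac a2(1-y)\Big\}.$$
Since $1-y\le|\log y|$, the factor $y^{a/2}\{1+\frac a2(1-y)\}$ is at most $\varrho(\frac a2\log y)$.

Take $u$ as in (11), and expand the square in $\mathcal R(\mu_u)^2$. Use the bound just obtained, together with
$$2v(x)v(x')u(x)^{p/2}u(x')^{p/2}\le v(x)^2u(x')^p+v(x')^2u(x)^p .$$
By symmetry and the definition of $e_2$,
$$\zeta^2\mathcal R(\mu_u)^2\le\zeta^2\,\frac{2(a+1)}{p\omega I_u^2}\,Ie_2^2=\tau^2e_2^2\,\frac{I^2}{I_u^2}.$$
Letting $j\to\infty$ in (11) proves the bound.

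Finally, the integral defining $e_2^2$ is continuous in $t$ and vanishes as $t\to0$ or $t\to\infty$. So its supremum is attained. Since $\varrho<1$ away from zero, $e_2=1$ forces $w$ to be almost everywhere constant on $\{wr>0\}$. ∎

## References

[1] Z. Deng, J. Ding, E. Diao, and V. Tarokh, "Detecting local closeness with weighted $L_2^2$ divergence," manuscript.

[2] Yu. I. Ingster, "Asymptotic minimax nonparametric testing for independent sample density hypothesis," *Zap. Nauchn. Sem. LOMI*, vol. 136, pp. 74–96, 1984.

[3] T. Li and M. Yuan, "On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives," arXiv:1909.03302, 2019.

[4] Y. Han, I. Kim, and J. Kim, "A two-sample test on weighted persistence intensity functions in topological data analysis," arXiv:2607.20893, 2026.

[5] M. S. Ermakov, "Minimax detection of a signal in a Gaussian white noise," *Theory Probab. Appl.*, vol. 35, pp. 667–679, 1990.

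[6] M. S. Ermakov, "Minimax nonparametric testing of hypotheses on the distribution density," *Teor. Veroyatnost. i Primenen.*, vol. 39, no. 3, pp. 488–512, 1994.

[7] P. Ji and M. Nussbaum, "Sharp minimax adaptation over Sobolev ellipsoids in nonparametric testing," *Electron. J. Stat.*, vol. 11, pp. 4515–4562, 2017.

[8] L. Comminges and A. S. Dalalyan, "Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression," *Electron. J. Stat.*, vol. 7, pp. 146–190, 2013.

[9] E. H. Lieb and W. E. Thirring, "Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities," in *Studies in Mathematical Physics*. Princeton University Press, 1976, pp. 269–303.

[10] M. Rumin, "Balanced distribution-energy inequalities and related entropy bounds," *Duke Math. J.*, vol. 160, pp. 567–597, 2011.

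[11] P. de Jong, "A central limit theorem for generalized quadratic forms," *Probab. Theory Related Fields*, vol. 75, pp. 261–277, 1987.

[12] S. Janson, "Random regular graphs: asymptotic distributions and contiguity," *Combin. Probab. Comput.*, vol. 4, pp. 369–405, 1995.
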